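# The Least Order of an Inner Loop Reference Model in Hierarchical Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical model predictive control (MPC) scheme of Vermillion, Menezes and Kolmanovsky, the outer loop carries a reference model with as many states as the actuator. This paper determines how many of these states are needed for the scheme's small gain condition or for its $\lambda$-contractive terminal sets, when the real and virtual controls are scalar and the terminal laws are linear. For a first-order plant with unstable pole $p$ and a minimum phase actuator of relative degree $d$, the least order is $\rho(|p|)d+O(\log(2+d\log|p|))$, with an explicit function $\rho$ and an absolute implied constant. For large $d$, a fixed fraction of the $d$ states can be discarded if $|p|<3$. If $|p|\ge3$, none can. For a general exponentially unstable plant, with the non-minimum phase zeros of the actuator held fixed, we prove that a limiting fraction exists and determine exactly when it is below one.

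## 1. Introduction

This paper concerns a cascade in which an actuator drives a plant through a *virtual control* $v$. An outer loop requests a value $v_{des}$, and an inner loop tries to deliver it. Multi-rate designs, such as those of Scattolini and Colaneri (2007) and Picasso et al. (2010), let the outer loop ignore the actuator dynamics but need well separated time scales. Vermillion et al. (2013) remove that need by giving the outer loop a reference model of the closed inner loop. They allow inexact matching, with actuators of high relative degree in mind, provided that a small gain condition holds and each loop has its own contractive terminal set.

Their reference model has full order, so the outer loop has as many states as a centralized controller. We ask how small the reference model can be.

Reduced models are common in layered control (Matni et al. (2024)). Girard and Pappas (2009) connect a small model to a large system through an embedding and an interface, and bound the tracking error. Stamouli et al. (2025) treat constrained multi-rate systems in this way, and Niu et al. (2025) relate the method to moment matching. We use the same embedding. Reduced predictors for input delays are designed by Toledo-Zucco et al. (2025). These works give constructions and sufficient conditions. Lower bounds on order are known for the different problem of output feedback stabilization (Wang et al. (1997)). To our knowledge, no matching bounds are known for the order of the model in the upper layer.

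Ordinary model reduction does not answer the question. All $d$ Hankel singular values of a delay $z^{-d}$ equal one, so no stable model of lower order approximates it better than zero does (Glover (1984)). The savings found here come from designing the inner loop and its model together.

For scalar controls and linear terminal laws, we prove the following, where $d$ is the relative degree of the actuator.

- For every plant of spectral radius $P>1$, the outer loop needs at least $\rho(P)d-O(\log(2+d\log P))$ states, with $\rho$ given by (4) (Proposition 6).
- For a first-order plant and a minimum phase actuator, this bound is attained up to the logarithmic term. If $P\ge3$, the least order is exactly $d$. Under fast sampling, a pole $\sigma$ and a long dead time $\tau$ require about $1.1167\,\sigma\tau$ states (Theorem 7).
- For any plant with $P>1$ and fixed non-minimum phase actuator zeros, the least order divided by $d$ converges. The limit is below one exactly when some real polynomial with zeros in the closed unit disk is smaller in modulus, at every plant pole outside that disk, than its maximum on the unit circle (Theorem 8).

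The proofs reduce the problem to the growth of polynomials with prescribed zeros, a subject studied by Lachance et al. (1979) and Totik and Varjú (2007). The equilibrium measures, balayage and weighted Fekete points that we use are standard (Saff and Totik (1997)).

## 2. Problem Statement

Consider the real discrete-time cascade
$$x_1^+=A_1x_1+B_1v,\qquad x_2^+=A_2x_2+B_2u,\qquad v=Cx_2,$$
with $x_i\in\mathbb R^{n_i}$, scalar $u$ and $v$, and input constraint $u\in\mathcal U$. A matrix or polynomial is *Schur* if its eigenvalues or zeros lie in the open unit disk. We assume throughout:

- *Assumption 1:* $(A_1,B_1)$ is stabilizable, and the set $\Sigma$ of eigenvalues $p$ of $A_1$ with $|p|>1$ is nonempty. We write $P=\max_\Sigma|p|$.
- *Assumption 2:* $(A_2,B_2)$ is controllable. After rescaling $u$, $C\operatorname{adj}(zI-A_2)B_2=b_0b_s$, where $b_0,b_s$ are real monic polynomials, $b_s$ is Schur, and $b_0$ does not vanish at any eigenvalue of $A_1$ of modulus at least one.
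- *Assumption 3:* $\mathcal U$ is a neighborhood of zero.

The relative degree is $d=n_2-\deg(b_0b_s)$, and we put $D=d+\deg b_0$. For a minimum phase actuator we take $b_0=1$.

Let $\mathbb T$ be the unit circle and $\overline{\mathbb D}$ the closed unit disk. We write $\|f\|=\max_{\mathbb T}|f|$, and $\|f\|_1$ for the absolute sum of the impulse response of a stable transfer function. The letter $c$ denotes positive constants that may change from line to line.

If $h$ is analytic with $\operatorname{Re}h\ge0$ on $|z|>1$, including infinity, the Schwarz–Pick lemma gives
$$|h(z)|\le\Xi(z,p)|h(p)|,\qquad \Xi(z,p)=\frac{4|z\bar p-1|^2}{(|z|^2-1)(|p|^2-1)}.\tag{1}$$

## 3. Control Design Formulation

### 3.1 Reference Models of Arbitrary Order

A *design of order $r$* consists of a reference model $x_f^+=A_fx_f+B_fv_{des}$ with $x_f\in\mathbb R^r$ and $A_f$ Schur, a matrix $\Pi\in\mathbb R^{n_2\times r}$, and terminal laws
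$$v_{des}=-K_1x_1^{aug},\qquad u=K_{21}v_{des}-K_{22}x_2,$$
where $x_1^{aug}=(x_1,x_f)$. The model output is $C\Pi x_f$, and the errors are $\tilde x=x_2-\Pi x_f$ and $\tilde v=C\tilde x$. The case $r=n_2$, $\Pi=I$ is that of Vermillion et al. (2013).

The closed loop is
$$(x_1^{aug})^+=A_ox_1^{aug}+B_1^{aug}\tilde v,\qquad \tilde x^+=A_c\tilde x+Ex_1^{aug},\tag{2}$$
where $A_c=A_2-B_2K_{22}$ and
$$A_o=\begin{bmatrix}A_1&B_1C\Pi\\0&A_f\end{bmatrix}-\begin{bmatrix}0\\B_f\end{bmatrix}K_1,\qquad B_1^{aug}=\begin{bmatrix}B_1\\0\end{bmatrix},$$
$$E=\begin{bmatrix}0&A_c\Pi-\Pi A_f\end{bmatrix}-(B_2K_{21}-\Pi B_f)K_1.$$
The reference model, the closed inner loop and the closed outer loop have transfer functions
$$M=C\Pi(zI-A_f)^{-1}B_f,\quad T=C(zI-A_c)^{-1}B_2K_{21},\quad Q=-K_1(zI-A_o)^{-1}B_1^{aug}.$$

### 3.2 Terminal Conditions and the Critical Fraction

We consider the two conditions on which the terminal design rests.

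- **(S)** *Small gain:* $A_o$ and $A_c$ are Schur and $\gamma_1\gamma_2<1$, where $\gamma_1=\|Q\|$ and $\gamma_2=\|T-M\|$.
- **(G)** *Contractive sets:* there are compact convex neighborhoods $G_1,G_2$ of the origins and $\lambda\in(0,1)$ such that $u\in\mathcal U$ on $G_1\times G_2$ and
$$A_oG_1+B_1^{aug}CG_2\subset\lambda G_1,\qquad A_cG_2+EG_1\subset\lambda G_2.\tag{3}$$

Either condition makes (2) asymptotically stable. We write $r^*$ for the least order of a design satisfying (S), or for the least order of one satisfying (G). Every statement about $r^*$ holds for both meanings.

For $1<P<3$, let $\rho(P)$ be the root $\rho\in(0,1)$ of
$$V_\rho(P):=\tfrac12\log P+\operatorname{artanh}y-\rho\operatorname{artanh}\frac\rho y=0,\qquad y=\frac{\sqrt{(P-1)^2+4\rho^2P}}{P+1}.\tag{4}$$
Proposition 3 shows that this root exists and is unique. For $P\ge3$, put $\rho(P)=1$. Rounded values are:

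| $P$ | 1.1 | 1.5 | 2 | 2.5 | $\ge3$ |
|---|---|---|---|---|---|
| $\rho(P)$ | 0.11 | 0.44 | 0.72 | 0.90 | 1 |

## 4. Deriving Polynomial Conditions on the Reference Model

### 4.1 A Necessary Condition

**Proposition 1** (Obstruction from the relative degree): *Suppose a design of order $r$ satisfies (S) or (G), and let $\chi_o=\det(zI-A_o)$. For every $p\in\Sigma$ and every complex polynomial $F$ of degree at most $d$ that is divisible by $\chi_o$,*
$$|F(p)|\le\frac{|p|^2}{(|p|^2-1)^{3/2}}\|F\|,\tag{5}$$
$$|F(p)|\le\frac1{2\pi}\oint_{|z|=R}\frac{|F(z)|\,\Xi(z,p)}{|p-z|}\,|dz|,\qquad 1<R<|p|.\tag{6}$$
*If $P\ge3$, then $r\ge d+1-n_1$, and under (S) also $r\ge d$.*

*Proof.* In the first equation of (2), replace $\tilde v$ by an external signal $w$. The transfer function from $w$ to $C\tilde x$ is $L=(T-M)Q$. Under (S), $\|L\|<1$.

Under (G), we have $A_oG_1\subset\lambda G_1$ and $A_cG_2\subset\lambda G_2$, so both matrices are Schur. Start at zero and let $w$ take arbitrary values in the interval $CG_2$, which has positive length. By (3), the states stay in $\lambda G_1\times\lambda G_2$, so the output stays in $\lambda CG_2$. Comparing lengths gives $\|L\|\le\|L\|_1\le\lambda<1$.

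Put $W=-MQ$. Since $W=-[0\ \ C\Pi](zI-A_o)^{-1}B_1^{aug}$, the product $\chi_oW$ is a polynomial. The stable transfer function $X$ from $w$ to $x_1$ satisfies $(zI-A_1)X=B_1(1-W)$. Evaluate at $p$ and multiply by a left eigenvector of $A_1$. Stabilizability gives $W(p)=1$.

The function $f=F(W-L)=-FTQ$ is analytic on $|z|\ge1$. It vanishes at infinity because $TQ=O(z^{-d-1})$. Hence
$$F(p)(1-L(p))=\frac1{2\pi i}\oint_{|z|=R}\frac{f(z)}{p-z}\,dz,\qquad1\le R<|p|.$$
Adding a polynomial to $f$ does not change the integral. Replacing $f$ by $F(1-L)$ and applying (1) to $1-L$ gives (6). Replacing $f$ by $-FL$ and taking $R=1$ gives (5). Here we use that $L=O(z^{-2})$ implies $|L(p)|\le|p|^{-2}$, and that the mean of $|p-z|^{-1}$ on $\mathbb T$ is at most $(|p|^2-1)^{-1/2}$.

Now let $|p|\ge3$. For $a\in\overline{\mathbb D}$ and $z\in\mathbb T$ we have $|z-a|\le2\le|p-a|$, so every Schur polynomial satisfies $\|F\|\le|F(p)|$. The constant in (5) is less than one, which forces $n_1+r=\deg\chi_o>d$.

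Finally, suppose that (S) holds and $r<d$, and take $F=\det(zI-A_f)$. Then $FT$ vanishes at infinity and differs from $F(T-M)$ by a polynomial. The same integral formula gives $|T(p)|\le\gamma_2/\sqrt8$, so $|M(p)|\le\gamma_2/\sqrt8+\gamma_2/3\le\gamma_2$. Thus $1=|M(p)Q(p)|\le\gamma_1\gamma_2$, a contradiction. $\Box$

### 4.2 A Sufficient Condition

Let $(A_u,B_u)$, with state $x_u$, be the modal part of the plant with eigenvalues of modulus at least one. Fix $K_u$ such that $A_u-B_uK_u$ is Schur, and put
$$\Gamma=\|K_u\|\,\|B_u\|\sum_{j\ge0}\|(A_u-B_uK_u)^j\|.$$
For a first-order plant, the deadbeat gain gives $\Gamma=P$.

**Proposition 2** (Design by partial fractions): *Let $\chi,s$ be coprime real monic Schur polynomials with $\deg\chi=r\ge1$ and $\deg(\chi s)=D$. Write $b_0/(\chi s)=M+\Delta$, where $M,\Delta$ are strictly proper with denominators $\chi,s$. If $M(A_u)$ is invertible and*
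$$\Gamma\,\|M(A_u)^{-1}\|\,\|\Delta\|_1<1,\tag{7}$$
*then some design of order $r$ satisfies both (S) and (G). In particular, taking $s=1$ gives $r^*\le D$.*

*Proof.* The hypotheses persist under small changes of $\chi$, so we may assume that $\chi$ is coprime to $b_s$.

*Inner loop:* Choose $K_{21}=1$, and choose $K_{22}$ so that $\det(zI-A_c)=b_s\chi s$. Then $T=b_0/(\chi s)$. Let the columns of $\Pi$ be a basis of the spectral subspace of $A_c$ belonging to $\chi$. Define $A_f$ by $A_c\Pi=\Pi A_f$, and let $\Pi B_f$ be the spectral projection of $B_2$. The reference model then has transfer function $M$. Moreover, $E=-\tilde BK_1$ with $\tilde B=B_2-\Pi B_f$, and $C(zI-A_c)^{-1}\tilde B=\Delta$.

*Outer loop:* The matrix $S=\sum_{j\ge0}A_u^{-j-1}B_uC\Pi A_f^j$ satisfies $A_uS-SA_f=B_uC\Pi$ and $SB_f=M(A_u)B_u$. Therefore $\xi=M(A_u)^{-1}(x_u+Sx_f)$ obeys
$$\xi^+=A_u\xi+B_uv_{des}+M(A_u)^{-1}B_u\tilde v.$$
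Take $v_{des}=-K_u\xi$. In the coordinates formed by $\xi$, $x_f$ and the stable plant modes, $A_o$ is block triangular with Schur diagonal blocks. Also $\|Q\|_1\le\Gamma\|M(A_u)^{-1}\|$. Thus $\|Q\|_1\|\Delta\|_1<1$, which implies (S).

*Terminal sets:* For a single-input, single-output system $(A,B,K)$ with $A$ Schur, and $\lambda<1$ close to one, form the Minkowski series
$$G=\sum_{j\ge0}\lambda^{-j-1}A^j\big(B[-1,1]+\varepsilon\mathbb B\big),$$
where $\mathbb B$ is the unit ball (compare Kolmanovsky and Gilbert (1998)). This is a compact convex neighborhood of zero with $AG+B[-1,1]\subset\lambda G$. Also $KG=[-g,g]$, where $g\to\|K(zI-A)^{-1}B\|_1$ as $\lambda\uparrow1$ and $\varepsilon\downarrow0$.

Apply this to $(A_o,B_1^{aug},K_1)$ and $(A_c,\tilde B,C)$, obtaining sets $G,G'$ with $gg'<1$. Then $G_1=G$ and $G_2=gG'$ satisfy (3). Shrinking both by a common factor ensures $u\in\mathcal U$. $\Box$

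The reference model thus keeps $r$ modes of the closed inner loop, and the other modes must be placed so that their residues are small.

## 5. Deriving Bounds for Polynomials with Prescribed Zeros

For a measure $\mu$, write $U^\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. We begin with one prescribed zero of high multiplicity. This is the extremal problem of Lachance et al. (1979), and we derive the form that we need.

**Proposition 3** (One multiple zero): *For $0<\rho<1$ there is a positive measure $\mu_\rho$ on $\mathbb T$ of mass $1-\rho$ such that the function*
$$V_\rho(z)=\rho\log|z-1|+U^{\mu_\rho}(z)+\mathrm{const}$$
*has the following properties.*

*(a) For $|z|>1$, $V_\rho(|z|)\le V_\rho(z)\le\log|z|$. On $(1,\infty)$, $V_\rho$ is increasing and agrees with the expression in (4).*

*(b) If $0<k<n$, $\deg F\le n$ and $(z-1)^k$ divides $F$, then $|F(z)|\le\|F\|e^{nV_{k/n}(z)}$.*

*(c) The number $\rho(P)$ is well defined and is a Lipschitz function of $\log P$. As $P\downarrow1$, $\rho(P)/\log P\to\kappa=1.1167\ldots$, the positive root of*
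$$1+\sqrt{1+4\kappa^2}=2\kappa\operatorname{arsinh}2\kappa.$$
*There is an absolute $c_0>0$ such that, for $1<P<3$ and $\rho\ne\rho(P)$,*
$$\frac{V_\rho(P)}{\rho(P)-\rho}\ge\frac{\log P}{\rho(P)}\ge c_0.\tag{8}$$

*Proof.* (a) For $|z|>1$ define
$$H(z)=\sqrt{1+\frac{4\rho^2}{z+z^{-1}-2}}.$$
The radicand avoids $(-\infty,0]$, so the principal root has $\operatorname{Re}H>0$ and $H(\infty)=1$. The difference $H-\rho\frac{z+1}{z-1}$ is bounded. Herglotz's theorem therefore gives
$$H(z)=\int\frac{z+\zeta}{z-\zeta}\,d(\rho\delta_1+\mu_\rho)(\zeta),\qquad d\mu_\rho=\sqrt{1-\frac{\rho^2}{\sin^2(\theta/2)}}\,\frac{d\theta}{2\pi},$$
where $\mu_\rho$ has mass $1-\rho$ and is supported on the arc $J=\{e^{i\theta}:|\sin(\theta/2)|\ge\rho\}$. Its density is bounded, so $U^{\mu_\rho}$ is continuous.

For $z=Re^{i\theta}$ with $R>1$,
$$R\,\partial_RV_\rho=\tfrac12(1+\operatorname{Re}H),\qquad\partial_\theta V_\rho=-\tfrac12\operatorname{Im}H.$$
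We have $\operatorname{Im}H<0$ for $0<\theta<\pi$, and $H$ has real boundary values on $J$. Hence $V_\rho$, which is even in $\theta$, increases with $R$ and with $|\theta|\le\pi$, and is constant on $J$. Normalize it to vanish on $J$. Then $V_\rho\le0$ on $\mathbb T$, and the maximum principle gives $V_\rho\le\log|z|$.

Put $x=(z-1)/(z+1)$ and $y=xH$, so that $y^2=\rho^2+(1-\rho^2)x^2$. Differentiation gives
$$z\frac{d}{dz}\Big(\operatorname{artanh}y-\rho\operatorname{artanh}\frac\rho y\Big)=\frac H2.$$
On $J$, $y$ is purely imaginary, so the bracket has real part zero. This proves the formula in (4).

(b) The function $\log|F|-nV_{k/n}$ is subharmonic off $J$, including at $1$ and at infinity, and is at most $\log\|F\|$ on $J$. Apply the maximum principle.

(c) From (4), $\partial_\rho V_\rho(P)=-\operatorname{artanh}(\rho/y)$, which is negative and decreasing in $\rho$. The limits of $V_\rho(P)$ at $\rho=0$ and $\rho=1$ are $\log P$ and $\log\frac{P-1}2$. So there is a unique root for $P<3$, and it tends to one as $P\uparrow3$. Concavity gives the first inequality in (8).

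For fixed $a>0$, as $P\downarrow1$,
$$\frac{V_{a\log P}(P)}{\log P}\to\tfrac12+\tfrac12\sqrt{1+4a^2}-a\operatorname{arsinh}2a.$$
The limit is strictly decreasing in $a$ and vanishes at $\kappa$. This proves $\rho(P)/\log P\to\kappa$, and with it the second inequality in (8). Finally, along the root,
$$\frac{d\rho}{d\log P}=\frac{1+H(P)}{2\operatorname{artanh}(\rho/y)}.$$
By (8), the numerator is bounded and the denominator is at least $2c_0$. $\Box$

The next result shows that, on the exponential scale, no placement of the prescribed zeros restricts growth at a given point more than one multiple zero does.

**Proposition 4** (Arbitrary prescribed zeros): *Let $\chi$ be monic of degree $k\le n$, with zeros in $\overline{\mathbb D}$. Let $\mu$ be a positive measure of mass $n-k$ on $\overline{\mathbb D}$, and suppose that*
$$\varphi=\log|\chi|+U^\mu+\mathrm{const}\le n\log|z|\qquad(|z|>1).$$
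*Then $\chi$ has a multiple $F$ of degree $n$, with zeros in $\overline{\mathbb D}$, such that*
$$|F(z)/F(p)|\le\Xi(z,p)\,|z|^ne^{-\varphi(p)}\qquad(|z|,|p|>1).\tag{9}$$
*If $0<k<n$, then for every such $\chi$ one can choose $\varphi$ with $\varphi(p)\ge nV_{k/n}(|p|)$.*

*Proof.* Sweeping a measure onto $\mathbb T$ by the Poisson kernel preserves its potential on $|z|\ge1$, so assume that $\mu$ is on $\mathbb T$. Let $N(\theta)$ be its distribution function on $[0,2\pi)$. Let $s$ be the monic polynomial whose zeros lie on $\mathbb T$ and have counting function $\lfloor N+\frac12\rfloor$, and put $\delta=\lfloor N+\frac12\rfloor-N$. Integration by parts gives
$$|s|=e^{U^\mu}|h|,\qquad h(z)=\exp\Big(\frac i2\int_0^{2\pi}\delta(\theta)\frac{z+e^{i\theta}}{z-e^{i\theta}}\,d\theta\Big).$$
Since $|\delta|\le\frac12$, we have $|\arg h|\le\pi/2$. Now (1) proves (9) for $F=\chi s$.

For the last assertion, sweep the zeros of $\chi$ onto $\mathbb T$ to obtain $\log|\chi|=kU^\nu$, with $\nu$ a probability measure. Put
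$$\varphi(z)=n\int V_{k/n}(z/\zeta)\,d\nu(\zeta).$$
This has the required form, with $\mu$ an average of rotations of $n\mu_{k/n}$. Both inequalities for $\varphi$ follow from Proposition 3(a). $\Box$

We now place the inner loop poles that the reference model will omit.

**Proposition 5** (Placement of the omitted poles): *Let $\chi$ be real and monic, and let $n=\deg\chi+2m$ with $m\ge1$. There are points $z_j=e^{i\theta_j}$, with $0<\theta_1<\dots<\theta_m<\pi$, $\theta_j\ge j/n$ and $\chi(z_j)\ne0$, such that the polynomials*
$$\Phi=\chi\prod_{j=1}^m(z-z_j)(z-\bar z_j),\qquad F_j=\frac{(z^2-1)\,\Phi}{(z-z_j)(z-\bar z_j)}\tag{10}$$
*satisfy $\|F_j\|=|\Phi'(z_j)|$.*

*Proof.* Choose the angles in $[0,\pi]$ to maximize
$$\prod_j|\chi(e^{i\theta_j})|\sin\theta_j\prod_{l<j}|\cos\theta_l-\cos\theta_j|.$$
The maximum is positive, so the angles are distinct, interior, and avoid the zeros of $\chi$. If $\theta_j$ alone is replaced by a variable $\theta$, the product is proportional to $|F_j(e^{i\theta})|$. Since $F_j$ is real, $\|F_j\|=|F_j(z_j)|=|\Phi'(z_j)|$.

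Put $\theta_0=0$. The polynomial $F_j$ vanishes at $e^{i\theta_{j-1}}$, so Bernstein's inequality $\|F_j'\|\le n\|F_j\|$ gives $\theta_j-\theta_{j-1}\ge1/n$. $\Box$

To use these points in Proposition 2, we move them slightly inside the disk. Let $\Psi$ be a real monic polynomial of degree $D>2m$, with zeros in $\overline{\mathbb D}$, that has simple zeros at all $z_j,\bar z_j$. Put $t=e^{-1/d}$ and
$$T=\frac{b_0(z)}{\Psi(z/t)},\qquad\Delta=\sum_{\zeta\in\{z_j,\bar z_j\}}\frac{t\,b_0(t\zeta)}{\Psi'(\zeta)(z-t\zeta)},\qquad M=T-\Delta.\tag{11}$$
Since $t/(1-t)\le d$,
$$\|\Delta\|_1\le2d\,\|b_0\|\sum_{j=1}^m|\Psi'(z_j)|^{-1}.\tag{12}$$
Condition (7) is unchanged when $M$ and $\Delta$ are scaled by a common factor. Verifying it for (11) therefore gives a design of order $D-2m$.

## 6. The Least Order of the Reference Model

### 6.1 A Lower Bound for Every Plant

Put $\eta=d\log P$, the logarithm of the plant's growth during the actuator lag. All constants in Sections 6.1 and 6.2 are absolute.

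**Proposition 6** (Size of the outer loop): *Under Assumptions 1–3,*
$$n_1+r^*\ge\rho(P)d-c\log(2+\eta).$$

*Proof.* Proposition 1 covers $P\ge3$, and (8) covers $\eta\le20$. Otherwise put $\ell=\lceil1/\log P\rceil$ and $n=d-5\ell$. Then $n>0$, and (8) gives $\rho(P)(d-n)\le c$. We may therefore assume that $k=n_1+r^*<\rho(P)n$.

Choose $p\in\Sigma$ with $|p|=P$. Let $F_0$ be the multiple of $\chi_o$ supplied by Proposition 4 with $\varphi(p)\ge nV_{k/n}(P)$, and put
$$\psi(z)=\frac{p^\ell-z^\ell}{p-z},\qquad F=F_0\psi^5.$$
Then $\deg F\le d$. On $|z|=1+1/d$ we have $|p-z|\ge(P-1)/2$, and hence $|z\bar p-1|\le11|p-z|$. It follows that
$$\Xi(z,p)\le\frac{c\,d\,|p-z|^2}{P-1},\qquad\Big|\frac{\psi(z)}{\psi(p)}\Big|\le\frac{6(P-1)}{|p-z|},\qquad|z|^n\le e.$$
Substituting these bounds and (9) into (6) gives
$$e^{nV_{k/n}(P)}\le c\,d^2(P-1)^3\oint\frac{|dz|}{|p-z|^2}\le c\,d^2(P-1)^2\le c\,\eta^2.$$
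By (8), $c_0(\rho(P)n-k)\le\log(c\eta^2)$. $\Box$

The factor $\psi^5$ suppresses high frequencies, so that the error term depends only on $\eta$.

### 6.2 First-Order Plants

**Theorem 7** (Least order): *Under Assumptions 1–3, let the plant be first order with pole $p$, and let the actuator be minimum phase. Then*
$$\big|r^*-\rho(|p|)\,d\big|\le c\log(2+d\log|p|),$$
*where $c$ is absolute. If $|p|\ge3$, then $r^*=d$.*

*Proof.* The lower bound is Proposition 6, and the last assertion follows from Propositions 1 and 2. For the upper bound, let $p=P\in(1,3)$. For negative $p$, replace $z$ by $-z$ in the functions constructed below.

Put $q=P/t$. Let $k$ be the least integer such that $d-k$ is even and
$$k\ge\rho(q)d+c_1\log(2+\eta),$$
where $c_1$ will be chosen. By Proposition 3(c), $\rho(q)d\le\rho(P)d+c$. It therefore suffices to prove $r^*\le k+4$. Since $r^*\le d$, we may assume $k<n:=d-4$. In particular, $q<3$.

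Apply Proposition 5 to $\chi=(z-1)^k$, and use $\Psi=(z-1)^4\Phi$ in (11). Put $a=d(q-1)$, so that $1\le a\le2(1+\eta)$. The spacing of the angles gives $|z_j-1|\ge j/(2d)$, and hence $|q-z_j|\le3a|z_j-1|$. By (10), Proposition 3(b) and (8),
$$\frac{|\Psi(q)|}{|\Psi'(z_j)|}=\frac{(q-1)^4}{|z_j-1|^4}\cdot\frac{|q-z_j|^2}{q^2-1}\cdot\frac{|F_j(q)|}{\|F_j\|}\le\frac{36a^5}{d\,j^2}(2+\eta)^{-c_0c_1}.$$
Since $T(P)=1/\Psi(q)$, inequality (12) gives $\|\Delta\|_1\le|T(P)|/4$ for a sufficiently large absolute $c_1$. Thus
$$|M(P)|\ge|T(P)|-\|\Delta\|_1\ge3\|\Delta\|_1>P\|\Delta\|_1.$$
This is (7), and the resulting design has order $k+4$. $\Box$

For the plant $\dot x=\sigma x+v$ with $\sigma>0$, sampling period $h$, and an actuator that is a pure dead time $\tau=dh$, we have $\eta=\sigma\tau$. The theorem gives
$$r^*=(\kappa+o(1))\,\sigma\tau$$
as $\sigma\tau\to\infty$ and $\sigma h\to0$, at any relative rate. For fixed $\sigma\tau$, the least order stays bounded as $h\to0$, whereas a full-order model has $\tau/h$ states.

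### 6.3 General Plants

We now allow complex and repeated poles, poles on $\mathbb T$, and non-minimum phase actuators. Constants may depend on the plant and on $b_0$.

**Theorem 8** (Limiting fraction): *Fix the plant and $b_0$. For each $d$, take any actuator of relative degree $d$ for which Assumptions 1–3 hold with this $b_0$. As $d\to\infty$:*

*(a) The ratio $r^*/d$ converges to a number $\rho_\Sigma\in[\rho(P),1]$ that depends only on $\Sigma$. In particular, it is the same for (S) and (G).*

*(b) If the elements of $\Sigma$ are real and of one sign, then $r^*=\rho(P)d+O(\log d)$.*

*(c) We have $\rho_\Sigma<1$ if and only if some real polynomial $\chi$ with zeros in $\overline{\mathbb D}$ satisfies $\max_\Sigma|\chi|<\|\chi\|$. Otherwise $r^*=d+O(1)$.*

*Proof.* For real monic $\chi$ with zeros in $\overline{\mathbb D}$, define
$$\Lambda_n(\chi)=\max\{|F(p)|:\ p\in\Sigma,\ \chi\text{ divides }F,\ \deg F\le n,\ \|F\|\le1\}.$$
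Let $k(n)$ be the least degree of such a $\chi$ with $\Lambda_n(\chi)\le1$. It is nondecreasing in $n$ and at most $n+1$. With $P_0=\min_\Sigma|p|$, multiplication by $z^j$ shows that
$$\Lambda_{n-j}(\chi)\le P_0^{-j}\Lambda_n(\chi).\tag{13}$$

*Comparison of $r^*$ with $k$:* By (5) and (13), there is an integer constant $c$ with
$$k(d-c)\le n_1+r^*.\tag{14}$$
In the other direction, put $\vartheta=\max(1/2,1/P_0)$, and let $j=O(\log d)$ be the least integer with $\vartheta^j\le d^{-2n_1-2}$. We claim that, for large $d$,
$$r^*\le k(D+j)+n_1j+1.\tag{15}$$

Let $\chi_0$ attain $k(D+j)$, and put
$$\chi=z^\epsilon\chi_0\prod_\omega(z-\omega)^j.$$
Here $\omega$ runs over the distinct eigenvalues of $A_1$ on $\mathbb T$, and $\epsilon\in\{0,1\}$ makes $D-\deg\chi$ even. If $\deg\chi\ge D$, then (15) follows from $r^*\le D$. Otherwise apply Proposition 5 with $n=D$, and take $\Psi=\Phi$ in (11).

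Let $m_0=\min_l|\Phi'(z_l)|$. Using (13) and the polynomial $F_l$ of (10) at a minimizing index, we get
$$|\Phi(p)|\le c\,m_0P_0^{-j}\quad(p\in\Sigma),\qquad\max_{|z|\le1+6/d}|\Phi(z)|\le c\,d\,m_0.$$
Within distance $O(1/d)$ of $p\in\Sigma$, each linear factor of $\Phi$ changes by a factor $1+O(1/d)$. Near each $\omega$, the Schwarz lemma gives $|\Phi(z)|\le c\,d\,m_02^{-j}$ for $|z-\omega|\le3/d$. Thus $|\Phi|\le c\,d\,m_0\vartheta^j$ on the disks of radius $1/d$ about the eigenvalues of $A_u/t$. Cauchy's estimates and the Jordan form of $A_u$ yield
$$\|T(A_u)^{-1}\|=\|b_0(A_u)^{-1}\Phi(A_u/t)\|\le c\,d^{n_1}m_0\vartheta^j.$$

The poles of $\Delta$ are at distance at least $1-t$ from the spectrum of $A_u$. Hence (11) and (12) give
$$\|\Delta\|_1+\|\Delta(A_u)\|\le c\,d^{n_1+1}/m_0.$$
The product of the last two bounds is $O(1/d)$. For large $d$, a Neumann series gives $\|M(A_u)^{-1}\|\le2\|T(A_u)^{-1}\|$, and (7) holds. This proves (15).

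*Proof of (a):* We first show that, for all positive integers $l,n$,
$$\Lambda_{ln}(\chi^l)\le\big(c\,n\,\Lambda_n(\chi)\big)^l.\tag{16}$$
Let $F\ne0$ be admissible on the left. Replace each factor $z-a$ with $|a|>1$ by $1-\bar az$, and multiply by a power of $z$ to reach degree $ln$. This preserves $\|F\|$ and divisibility by $\chi^l$, and it does not decrease $|F(p)|$. Now $\varphi=l^{-1}\log|F|$ satisfies the hypothesis of Proposition 4. Inequality (9) on $|z|=1+1/n$ and the maximum principle give $|F(p)|^{1/l}\le c\,n\,\Lambda_n(\chi)$, which is (16).

Let $\chi$ attain $k(n)$. By (13) and (16), there is $n'=n-O(\log n)$ such that $k(ln')\le lk(n)$ for every $l$. Monotonicity gives $\limsup_Nk(N)/N\le k(n)/n'$. Taking the lower limit in $n$ shows that $k(n)/n$ converges. Its limit depends only on $\Sigma$, and (a) follows from (14), (15) and Proposition 6.

*Proof of (b):* Apply Proposition 3 to powers of $z-1$, or by reflection to powers of $z+1$. This gives $k(n)\le\lceil\rho(P)n\rceil$ when the right side is less than $n$. In every case, $k(n)\le\rho(P)n+2$. Now use (15) and Proposition 6.

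*Proof of (c):* Suppose that $\chi$ is as stated. Scale it so that $|\chi|\ge1$ on some arc of $\mathbb T$ and $|\chi|\le\beta<1$ on $\Sigma$. By the Bernstein–Walsh inequality, there is $c\ge1$ such that every polynomial $g$ is bounded on $\Sigma$ by $c^{\deg g}$ times its maximum on that arc. Choose $l$ with $c\beta^l\le1$. Then every $F=\chi^{lm}g$ with $\deg g\le m$ satisfies $\max_\Sigma|F|\le\|F\|$. Hence
$$\rho_\Sigma\le\frac{l\deg\chi}{l\deg\chi+1}<1.$$
If there is no such polynomial, then $F=z\chi/\|\chi\|$ shows that $\Lambda_n(\chi)>1$ whenever $\deg\chi<n$. So $k(n)\ge n$, and (14) together with $r^*\le D$ gives $r^*=d+O(1)$. $\Box$

Criterion (c) is explicit for one conjugate pair $\Sigma=\{p,\bar p\}$. After sweeping the zeros of a real monic $\chi$ onto $\mathbb T$, $\log|\chi|$ becomes a positive mixture of the functions $\log|z^2-2az+1|$ with $-1\le a\le1$. So the criterion holds exactly when it holds for one of these quadratics, that is, when
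$$|p^2-2ap+1|<2+2|a|\quad\text{for some }a\in[-1,1].$$
For $p=iP$, this reduces to $(P^2-1)^3<4P^2$, or $P<1.839\ldots$. The threshold therefore depends on the argument of the pole as well as its modulus.

## 7. Conclusions and Future Work

For scalar controls, a first-order unstable plant and a minimum phase actuator, the least order of the reference model is determined, up to a logarithmic term, by the unstable pole and the relative degree. Under fast sampling it grows in proportion to the product of pole and dead time. When the pole has modulus at least three, inexact matching saves no states over exact matching.

The results concern the existence of terminal laws and terminal sets. They do not bound the size of those sets or the MPC region of attraction, and the near-minimal designs place inner loop poles close to the unit circle. The trade-off between order and robustness remains open, as do vector virtual controls and nonlinear terminal laws.
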